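# A Homotopy-Smoothing Method for $P_*(\kappa)$ Linear Variational Inequalities with a Step Bound Depending Only on the Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Ye proved that their homotopy-smoothing method solves a variational inequality with an affine mapping $Mx+q$ and bounds $l\le x\le u$ in finitely many steps. They assumed bounded level sets and two nonsingularity conditions, and gave no bound on the number of steps. We strengthen this part of their theorem with a different homotopy-smoothing method. Suppose that the problem is solvable and $M=A+D$, where $A$ is a $P_*(\kappa)$ matrix, $D$ is a nonnegative diagonal matrix, and $\kappa$ and $D$ are given. Then the method finds an exact solution in $O(n^{3.5}(1+\kappa)\log\Omega)$ Newton steps. Here $\Omega=8n(1+\kappa)\chi(A)$, and $\chi(A)$ is a condition number of $A$ alone. The bound is independent of $q$, $l$, $u$ and $D$, and needs no nonsingularity, strict complementarity or boundedness. It extends the Vavasis-Ye bound for linear programming to monotone linear complementarity problems and convex quadratic programs. The method also terminates finitely whenever $M$ is a $P_0$ matrix and the solution set is nonempty and bounded. Computation is in exact real arithmetic with root extraction.

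**Key words.** smoothing approximation, variational inequalities, $P_*(\kappa)$ matrix, finite convergence, homotopy, condition number.

**AMS subject classifications.** 65H10, 90C20, 90C33.

**Abbreviated title.** A Step Bound for Homotopy-Smoothing.

## 1 Introduction

Let $g(x)=Mx+q$ with $M\in\Re^{n\times n}$ and $q\in\Re^n$, and let $l<u$ be vectors of bounds, possibly infinite. The linear variational inequality VI$(l,u,M,q)$ asks for $x\in[l,u]$ such that

$$(y-x)^Tg(x)\ge0\qquad\text{for all }y\in[l,u].$$

The case $l=0$, $u=\infty$ is the linear complementarity problem (LCP). The solutions are the zeros of

$$F(x)=x-\mathrm{mid}(l,u,x-g(x))=\mathrm{mid}(x-u,\,x-l,\,g(x)).$$

Chen, Qi and Sun [3] gave a smoothing Newton method for such equations which converges globally and superlinearly, also for nonlinear $g$. Chen and Ye [4] added a step which makes the convergence finite when $g$ is affine. Their main result [4, Theorem 3.2] assumes that the level sets of $\|F\|$ are bounded and that the smoothed Jacobians are nonsingular; they obtain the latter from the $P_0$ property. It also assumes that the limiting Jacobians have bounded inverses near the accumulation points. The last step is shown to be exact in a ball around the solution. For fixed $M$, the radius of that ball can be made arbitrarily small by changing $q$, $l$ or $u$.

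Finite termination of smoothing methods was later studied for $P_0$ matrices by Huang, Zhang and Han [10], and for sufficient matrices by Sun and Huang [18]. Step bounds come mainly from interior-point methods for $P_*(\kappa)$ matrices, that is, matrices $A$ with

$$y^TAy+4\kappa\sum_{i=1}^n\max\{0,\,y_i(Ay)_i\}\ge0\qquad\text{for all }y\in\Re^n.\tag{1.1}$$

Monotone matrices are the case $\kappa=0$. Every $P$ matrix satisfies (1.1) for some $\kappa\ge0$, and every $P_*(\kappa)$ matrix is a $P_0$ matrix [12]. See [11, 12] for exact solution by these methods and [6, 13] for recent work. The bounds for exact solution known to us in this line involve $q$, through its bit length or a condition number.

For linear programming, Tardos [19] removed the dependence on the right-hand side and the cost. Vavasis and Ye [20] did so for real data, with $O(n^{3.5}\log(n\bar\chi))$ steps, where $\bar\chi$ is a condition number of the constraint matrix. Their result was sharpened in [2, 5]. For an integer matrix $M$, the rounding technique of Frank and Tardos [7] removes the dependence on $q,l,u$, but the work then depends on the bit length of all of $M$. Likewise, the bound of Granot and Skorin-Kapov [9] for strictly convex quadratic programs depends on the quadratic coefficients. Végh [21] removed that dependence for network flows with separable quadratic costs.

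We will prove a bound of this kind for VI$(l,u,M,q)$. Let $\chi(A)\ge1$ be the largest absolute value of an entry of $B^{-1}[A,\,-I]$, where $B$ runs over the nonsingular $n\times n$ column submatrices of $[A,\,-I]$. Suppose that the problem is solvable and $M=A+D$, where $A$ satisfies (1.1), $D\ge0$ is diagonal, and $\kappa$ and $D$ are given. Theorem 3.2 shows that our method finds an exact solution in

$$O\big(n^{3.5}(1+\kappa)\log\Omega\big)\ \text{ Newton steps},\qquad \Omega:=8n(1+\kappa)\chi(A).\tag{1.2}$$

To our knowledge, this is new already for real monotone matrices with $D=0$, and the independence of $D$ is new even for integer data. One consequence is that a solvable separable convex quadratic program with a $0,\pm1$ constraint matrix can be solved in a number of operations polynomial in its dimensions alone.

We will also show that the method terminates finitely for every $P_0$ matrix when the solution set is nonempty and bounded. This covers the affine $P_0$ case of [4, Theorem 3.2] without the assumption on the limiting Jacobians. We make no claim about nonlinear $g$.

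The proof of (1.2) rests on a description of the smoothing trajectory (Theorem 2.1). Away from $O(n^2)$ critical values of the smoothing parameter $\varepsilon$, every slack is almost proportional to $1$, $\varepsilon$ or $\varepsilon^2$. The method reads off these exponents, extrapolates, and corrects with one Newton step.

Several ingredients are borrowed. The division of a central path into curved and straight parts by separating scales is due to Vavasis and Ye [20]; see also [15], the lifting maps of [5], and the logarithmic view of the path in [1]. The middle exponent is familiar from the final phase of methods for degenerate LCPs [14, 17]. The Newton step and its proximity measure follow Roos and Vial [16], and termination by projection follows Ye [22]. What we add is control of all three exponents along the whole trajectory, uniformly in $q,l,u,D$, and a step that exploits it.

We write $\|\cdot\|$ for the Euclidean norm and $e$ for a vector of ones. Products, quotients, powers and logarithms of vectors are taken componentwise. For positive vectors we put $\rho(z,z')=\|\ln z-\ln z'\|$. An *operation* is an exact arithmetic operation, a comparison, or the extraction of a $k$-th root of a positive number. Bit complexity is not considered.

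## 2 Smoothing approximations

We use the following two assumptions, one at a time.

**B1.** $M$ is a $P_0$ matrix, and the solution set is nonempty and bounded.

**B2.** $M=A+D$, where $A$ satisfies (1.1) and $D=\mathrm{diag}(d)$ with $d\ge0$, and the problem has a solution.

Under B2, $M$ also satisfies (1.1). In both cases $M$ is a $P_0$ matrix, so $\det(M+H)>0$ for every positive diagonal $H$. Until Proposition 2.3 we assume that $l$ and $u$ are finite, in which case a solution always exists.

For $\varepsilon>0$ and $t\in\Re$, let $\pi_i(t,\varepsilon)$ be the unique $y\in(l_i,u_i)$ with

$$y-\frac{\varepsilon^2}{y-l_i}+\frac{\varepsilon^2}{u_i-y}=t,$$

and let $f_i(x,\varepsilon)=x_i-\pi_i(x_i-g_i(x),\varepsilon)$. This is a two-sided version of the Chen-Harker-Kanzow-Smale smoothing function. For positive $a,b,\lambda,\lambda'$,

$$a\lambda\le\varepsilon^2,\quad b\lambda'\le\varepsilon^2\quad\Longrightarrow\quad|\mathrm{mid}(-b,a,\lambda-\lambda')|\le\varepsilon,\tag{2.1}$$

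since the median lies between $-\min(b,\lambda')$ and $\min(a,\lambda)$. In particular, $\|F(x)-f(x,\varepsilon)\|_\infty\le\varepsilon$.

Put

$$E=\begin{pmatrix}I\\-I\end{pmatrix},\qquad s(x)=\begin{pmatrix}x-l\\u-x\end{pmatrix}.$$

Then $f(x,\varepsilon)=0$ is the central path equation

$$g(x)=\varepsilon^2E^Ts(x)^{-1},\qquad s(x)>0.\tag{2.2}$$

For a positive vector $z\in\Re^{2n}$, define

$$G=\varepsilon\,\mathrm{diag}(z)^{-1}E,\qquad H=G^TG,\qquad P(z,\varepsilon)=G(M+H)^{-1}G^T.$$

The matrix $H$ is positive and diagonal. The next proposition is standard (cf. [12]).

**Proposition 2.1** *(i) Equation (2.2) has a unique solution $x(\varepsilon)$, which is smooth in $\varepsilon$. With $\bar s(\varepsilon)=s(x(\varepsilon))$,*

$$\sigma(\varepsilon):=\frac{d\ln\bar s(\varepsilon)}{d\ln\varepsilon}=2P(\bar s(\varepsilon),\varepsilon)\,e.\tag{2.3}$$

*(ii) If $A$ satisfies (1.1) and $K$ is positive and diagonal, then $\|K^{1/2}(A+K)^{-1}K^{1/2}\|\le1+\sqrt\kappa$. Under B2, $\|P(z,\varepsilon)\|\le1+\sqrt\kappa$ for all $z>0$ and $\varepsilon>0$.*

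**Proof:** (i) Brouwer's theorem gives a zero of $f(\cdot,\varepsilon)$. By the mean value theorem, the difference of two solutions lies in the kernel of $M+K$ for a positive diagonal $K$, so it vanishes. The implicit function theorem gives smoothness. The derivative $\dot x=dx/d\ln\varepsilon$ satisfies

$$(M+H)\dot x=2g(x)=2\varepsilon G^Te,\tag{2.4}$$

with $G$ and $H$ taken at $z=\bar s(\varepsilon)$. Since $\sigma=G\dot x/\varepsilon$, this gives (2.3).

(ii) Let $(A+K)y=K^{1/2}r$ and $v=K^{1/2}y$. Then $y_i(Ay)_i=v_i(r_i-v_i)\le r_i^2/4$. By (1.1), $\|v\|^2\le v^Tr+\kappa\|r\|^2$, so $\|v\|\le(1+\sqrt\kappa)\|r\|$. For the last assertion, apply this to $M$ and $H$, and note that $GH^{-1/2}$ has orthonormal columns. ∎

Write $\chi=\chi(A)$ and $W=\{(\xi,A\xi):\xi\in\Re^n\}$. Part (i) below is the usual lifting estimate (cf. [5]). Part (ii) says that well separated scales of a vector in $W$ can be multiplied by different constants, up to a small error.

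**Proposition 2.2** *Let $y\in W$.*

*(i) For each $J\subseteq\{1,\dots,2n\}$ there is $y'\in W$ with $y'_J=y_J$ and $\|y'\|_\infty\le2n\chi\|y_J\|_\infty$.*

*(ii) Let $\omega\in\Re^{2n}$ be positive with $|y|\le\omega$, let $\Gamma>1$, and let $\gamma\in\{0,1,2\}^{2n}$. Suppose that $\omega_j/\omega_k\notin[1/\Gamma,\Gamma]$ whenever $\gamma_j\ne\gamma_k$. Then there is $y'\in W$ with*

$$|y'-\gamma y|\le\frac{8n^2\chi}{\Gamma}\,\omega.$$

**Proof:** (i) The space $W$ is the kernel of $\bar A=[A,\,-I]$. Choose a maximal independent set $J'$ of columns outside $J$, and extend it to a basis $B$. The vector $\bar A_Jy_J$ lies in the span of the columns in $J'$. Hence some $y'\in W$ equals $y$ on $J$ and vanishes outside $J\cup J'$. Its components in $J'$ are components of $-B^{-1}\bar A_Jy_J$, which gives the bound.

(ii) Number the components so that $\omega_1\le\dots\le\omega_{2n}$. Let $y^{[j]}$ be $y$ with all components after the $j$-th replaced by zero. Then

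$$\gamma y=\gamma_{2n}y+\sum_{j<2n}(\gamma_j-\gamma_{j+1})y^{[j]}.$$

Whenever $\gamma_j\neq\gamma_{j+1}$, replace $y^{[j]}$ by the vector given by (i) for $J=\{1,\dots,j\}$. This changes only the components $k>j$, each by at most $2n\chi\omega_j\le2n\chi\omega_k/\Gamma$. The resulting sum lies in $W$. There are fewer than $2n$ replacements, with coefficients of absolute value at most $2$. ∎

We can now describe the trajectory.

**Theorem 2.1** *Suppose that B2 holds and $l,u$ are finite. There is a nonempty set $\mathcal E\subset\Re$ of at most $7n^2$ points with the following property. If $\delta:=\mathrm{dist}(\ln\varepsilon,\mathcal E)>8n\ln\Omega$, then*

$$\mathrm{dist}\big(\sigma_j(\varepsilon),\{0,1,2\}\big)\le\Omega^4\exp\Big(-\frac{\delta}{8n}\Big),\qquad j=1,\dots,2n.\tag{2.5}$$

**Proof:** Fix a solution $x^*$, and put $a^*=x^*-l$, $b^*=u-x^*$ and $g^*=g(x^*)$. Let $\mathcal C$ be the set of positive numbers among the $a_i^*$, $b_i^*$ and $|g_i^*|$. For each $i$, one or two of these three numbers are positive, so $1\le|\mathcal C|\le2n$. Define

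$$\mathcal E=\{\ln\sqrt{cc'}:\ c,c'\in\mathcal C\}\ \cup\ \{\ln(c\,d_i^{\pm1/2}):\ c\in\mathcal C,\ d_i>0\}.$$

This set has at most $n(2n+1)+4n^2\le7n^2$ points.

Fix $\varepsilon$ as in the statement. Write $x=x(\varepsilon)$, $a=x-l$, $b=u-x$, $g=g(x)$, and

$$\xi=x-x^*,\qquad\eta=A\xi=g-g^*-D\xi,\qquad w_i=\Big(d_i+\frac{\varepsilon^2}{a_i^2}+\frac{\varepsilon^2}{b_i^2}\Big)^{-1/2}.$$

Let $C=2n(1+4\kappa)$ and $\Gamma=\exp(\delta/(8n))$. Then $2\le C\le\chi C\le\Omega<\Gamma$. By the definition of $w_i$,

$$\varepsilon w_i\le\min(a_i,b_i),\qquad d_iw_i^2\le1.\tag{2.6}$$

*Step 1: the size of $\xi$ and $\eta$.* We have $g_i=\varepsilon^2/a_i-\varepsilon^2/b_i$ and $\xi_i=a_i-a_i^*=b_i^*-b_i$. Hence $\xi_i\eta_i=\varepsilon^2(2-m_i)$, where

$$m_i=\frac{a_i^*}{a_i}+\frac{b_i^*}{b_i}+\frac{\xi_ig_i^*}{\varepsilon^2}+\frac{d_i\xi_i^2}{\varepsilon^2}.$$

All four terms are nonnegative, so $\xi_i\eta_i\le2\varepsilon^2$ for every $i$. Now (1.1) gives $m_i-2\le2(n-1)(1+4\kappa)$, and therefore $m_i\le C$.

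It follows that $|\xi_i|\le C\min(a_i,b_i)$ and $d_i\xi_i^2\le C\varepsilon^2$. If $g_i^*\ne0$, then $|\xi_i|$ equals $a_i$ or $b_i$, and $|\xi_ig_i^*|\le C\varepsilon^2$. Also $|g_i|\le\varepsilon/w_i$ by (2.6). Together these give

$$|\xi_i|\le2C\varepsilon w_i,\qquad|g_i^*|\le\frac{C\varepsilon}{w_i},\qquad|\eta_i|\le\frac{4C\varepsilon}{w_i}.\tag{2.7}$$

*Step 2: labels.* Consider the numbers

$$w_i^{\pm1}\ \ (1\le i\le n),\qquad(c/\varepsilon)^{\pm1}\ \ (c\in\mathcal C),\qquad d_i^{\pm1/2}\ \ (d_i>0).$$

There are at most $8n$ of them. Sort them, and cut the list into clusters wherever two consecutive numbers have ratio greater than $\Gamma$. Inversion maps clusters onto clusters. Ratios within a cluster are less than $\Gamma^{8n}=\exp(\delta)$. By the definition of $\mathcal E$, a cluster containing some $c/\varepsilon$ therefore contains no $\varepsilon/c'$ and no $d_i^{\pm1/2}$.

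Give a cluster the label $0$ if it contains some $c/\varepsilon$, the label $2$ if it contains some $\varepsilon/c$, and the label $1$ otherwise. Inversion changes the label $\gamma$ into $2-\gamma$, and all the numbers $d_i^{\pm1/2}$ have label $1$. Let $\gamma_i$ be the label of $w_i$. We claim that

$$\gamma_i\ne2\ \Longrightarrow\ \frac{w_i|g_i^*|}{\varepsilon}\le\frac1\Gamma,\tag{2.8}$$

$$\gamma_i\ne1\ \Longrightarrow\ d_iw_i^2\le\frac1{\Gamma^2},\tag{2.9}$$

$$\gamma_i\ne0\ \Longrightarrow\ \frac{a_i^*}{a_i}\le\frac1\Gamma\ \text{ or }\ \frac{\varepsilon w_i}{a_i}\le\frac C\Gamma,\tag{2.10}$$

and that (2.10) also holds with $b$ in place of $a$.

These claims are trivial when $g_i^*$, $d_i$ or $a_i^*$, respectively, is zero. Otherwise, in (2.8) the numbers $1/w_i$ and $|g_i^*|/\varepsilon$ lie in different clusters. The ratio $w_i|g_i^*|/\varepsilon$ is at most $C<\Gamma$ by (2.7), so it is below $1/\Gamma$. In (2.9), the numbers $w_i\le d_i^{-1/2}$ lie in different clusters. In (2.10), either $a_i^*<\varepsilon w_i/\Gamma\le a_i/\Gamma$, or $\Gamma\varepsilon w_i<a_i^*\le Ca_i$. The argument for $b$ is identical.

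*Step 3: an approximate tangent.* Let $K=\mathrm{diag}(w)^{-2}=D+H$. Equation (2.4) reads $(A+K)\dot x=2g$. Direct calculation gives

$$\frac{\xi_i}{w_i^2}=d_i\xi_i+g_i+\varepsilon^2\Big(\frac{b_i^*}{b_i^2}-\frac{a_i^*}{a_i^2}\Big).$$

Hence the residual $r_i:=(2-\gamma_i)\eta_i+\gamma_i\xi_i/w_i^2-2g_i$ equals

$$r_i=-(2-\gamma_i)g_i^*+2(\gamma_i-1)d_i\xi_i+\gamma_i\varepsilon^2\Big(\frac{b_i^*}{b_i^2}-\frac{a_i^*}{a_i^2}\Big).$$

Each of the three terms either has coefficient zero or is controlled by (2.8), (2.9) or (2.10), respectively. For the last term, both alternatives in (2.10) give $(\varepsilon w_i/a_i)(a_i^*/a_i)\le C^2/\Gamma$, and similarly for $b$. Thus

$$\frac{w_i|r_i|}{\varepsilon}\le\frac2\Gamma+\frac{4C}{\Gamma^2}+\frac{2C^2}\Gamma\le\frac{4C^2}\Gamma\le\frac{\Omega^3}{2\Gamma}.$$

Apply Proposition 2.2(ii) to $(\xi,\eta)\in W$, with weights $4C\varepsilon(w,w^{-1})$ and labels $(\gamma,2e-\gamma)$. Since $32n^2\chi C\le\Omega^3/2$, we obtain $\xi'$ with

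$$|\xi_i'-\gamma_i\xi_i|\le\frac{\Omega^3}{2\Gamma}\,\varepsilon w_i,\qquad|(A\xi')_i-(2-\gamma_i)\eta_i|\le\frac{\Omega^3}{2\Gamma}\,\frac{\varepsilon}{w_i}.$$

Consequently, every component of $K^{-1/2}(A+K)(\xi'-\dot x)$ has absolute value at most $3\varepsilon\Omega^3/(2\Gamma)$. Proposition 2.1(ii) and $(1+\sqrt\kappa)\sqrt n\le\Omega/4$ give $|\xi_i'-\dot x_i|\le3\Omega^4\varepsilon w_i/(8\Gamma)$. As $\Omega\ge8$,

$$|\dot x_i-\gamma_i\xi_i|\le\frac{\Omega^4}{2\Gamma}\,\varepsilon w_i.\tag{2.11}$$

*Step 4: the exponents.* By (2.6) and (2.11), $\sigma_i=\dot x_i/a_i$ is within $\Omega^4/(2\Gamma)$ of

$$\gamma_i\xi_i/a_i=\gamma_i(1-a_i^*/a_i).$$

This number is zero if $\gamma_i=0$. Under the first alternative in (2.10), it is within $2/\Gamma$ of $\gamma_i$. Under the second, it is within $4C^2/\Gamma$ of zero, by (2.7). Both errors are at most $\Omega^4/(2\Gamma)$, so (2.5) holds for $j=i$. The same argument applies to $\sigma_{n+i}=-\dot x_i/b_i$. ∎

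The error in (2.5) is integrable in $\ln\varepsilon$. This permits extrapolation over intervals of any length. For $0<\beta<1$, put $\delta_0=8n\ln(\Omega^7/\beta)$, and call the connected components of $\{\tau:\mathrm{dist}(\tau,\mathcal E)\ge\delta_0\}$ the *regular intervals*.

**Corollary 2.1** *Under the assumptions of Theorem 2.1, each regular interval has a vector $\hat\sigma\in\{0,1,2\}^{2n}$ such that*

$$\rho\big(\bar s(\theta\varepsilon),\ \theta^{\hat\sigma}\bar s(\varepsilon)\big)\le\beta/8$$

*whenever $\ln\varepsilon$ and $\ln(\theta\varepsilon)$ lie in that interval.*

**Proof:** On the interval, the right side of (2.5) is less than $1/2$. By continuity, the point $\hat\sigma$ of $\{0,1,2\}^{2n}$ nearest to $\sigma$ is constant there. The interval lies between two consecutive points of $\mathcal E$, or on one side of $\mathcal E$. Hence the integral of $\|\sigma-\hat\sigma\|$ over it is at most

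$$2\sqrt{2n}\,\Omega^4\int_{\delta_0}^\infty\exp\Big(-\frac\delta{8n}\Big)d\delta=\frac{16n\sqrt{2n}}{\Omega^3}\,\beta\le\frac\beta8.\qquad∎$$

We now allow infinite bounds. Let $T_0$ be the largest of $1$, $\|q\|_\infty$ and the absolute values of the finite bounds. Under B2, let $\Lambda$ be the largest of $1$ and the numbers $d_i^{\pm1}$ with $d_i>0$. Under B1, let $\Lambda=1$. For $R>T_0$, denote by VI$_R$ the problem in which the bounds $\pm\infty$ are replaced by $\pm R$.

**Proposition 2.3** *Every solution of VI$_R$ solves VI$(l,u,M,q)$ in each of the following cases:*

*(i) B1 holds and $R$ is sufficiently large;*

*(ii) B2 holds and $R>T_0(4n\chi\Lambda)^{2n}$.*

**Proof:** (i) This is a connectedness argument (cf. [8]). Choose $R'>T_0$ such that all solutions of the original problem satisfy $\|x\|_\infty<R'$, and let $R>R'$. A solution of VI$_R$ with $\|x\|_\infty<R$ solves the original problem. Thus VI$_R$ has no solution with $\|x\|_\infty=R'$.

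Suppose that it has a solution $x^1$ with $\|x^1\|_\infty=R$, and let $x^0$ solve the original problem. For $\lambda>0$ and $t\in[0,1]$, add $\lambda(x-(1-t)x^0-tx^1)$ to $g(x)$ in VI$_R$. Since $M+\lambda I$ is a $P$ matrix, the new problem has a unique solution. It moves continuously from $x^0$ to $x^1$, so its maximum norm is $R'$ for some $t$. Letting $\lambda\to0$ along a subsequence gives a solution of VI$_R$ with this norm, a contradiction.

(ii) Choose a solution $x$ of the original problem for which $y=(x,Ax)$ has least $1$-norm. Let $\Gamma=4n\chi\Lambda$. For some $T\in\{T_0,T_0\Gamma,\dots,T_0\Gamma^{2n}\}$, no $|y_j|$ lies in $(T,\Gamma T]$. Put $J=\{j:|y_j|\le T\}$, and suppose that $J$ omits some index. With $y'$ from Proposition 2.2(i), the vector $y-y'=(\xi,A\xi)$ vanishes on $J$. Outside $J$, it is nonzero and has the signs of $y$.

Let $i\le n$ and $i\notin J$. Then $x_i$ is not at a bound, so $(Ax)_i=-d_ix_i-q_i$. If $d_i=0$, then $n+i\in J$. If $d_i>0$, then $|d_ix_i|>4T$, so $n+i\notin J$ and $\xi_i(A\xi)_i<0$. Thus all the products $\xi_i(A\xi)_i$ are nonpositive. By (1.1) they all vanish, and the case $d_i>0$ does not occur.

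Next let $i\le n$, $i\in J$ and $n+i\notin J$. Then $|(Ax)_i|>\Gamma T\ge|d_ix_i+q_i|$, so $g_i(x)\ne0$.

Now move from $x$ to $x-t\xi$ with small $t>0$. For $i\notin J$, the component $x_i$ stays strictly between its bounds and $g_i$ stays zero. For $i\in J$, the component $x_i$ is unchanged, and $g_i$ is unchanged or keeps its nonzero sign. We obtain a solution with smaller $\|y\|_1$, a contradiction. Hence $\|x\|_\infty\le T<R$.

Let $x'$ solve VI$_R$. Since $x$ also solves VI$_R$, all the products $(x_i'-x_i)(g_i(x')-g_i(x))$ are nonpositive. By (1.1) for $M$, they vanish. If $x_i'=R$, it follows that $0\ge g_i(x')=g_i(x)\ge0$. Similarly $g_i(x')=0$ if $x_i'=-R$. So $x'$ solves the original problem. ∎

## 3 Algorithm and convergence

We first describe the steps for finite bounds. Let $z\in\Re^{2n}$ be a positive estimate of $\bar s(\varepsilon)$. It need not be the slack vector of any point. Linearizing $s^{-1}$ at $z$ in (2.2) gives the linear system

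$$g(x)=\varepsilon^2E^T\big(2z^{-1}-z^{-2}s(x)\big),\tag{3.1}$$

whose matrix is $M+H$. We call its solution $x^+$ the *Newton point* of $(z,\varepsilon)$, and a move to $x^+$ a *Newton step*. With $v=s(x^+)/z-e$,

$$g(x^+)=\varepsilon^2E^T\big((e-v)/z\big).\tag{3.2}$$

Given $\beta\in(0,1/100]$, the pair $(z,\varepsilon)$ is *acceptable* if $\|v\|\le\beta$. In that case $s(x^+)=z(e+v)>0$, and (2.1) and (3.2) give

$$\|F(x^+)\|_\infty\le\varepsilon.\tag{3.3}$$

For $\hat\sigma\in\{0,1,2\}^{2n}$, consider the family of pairs $(\theta^{\hat\sigma}z,\theta\varepsilon)$ with $\theta>0$, and the corresponding $x^+(\theta)$ and $v(\theta)$. After multiplication by $\theta^2$, the coefficients of (3.1) are polynomials in $\theta$ of degree at most $4$. Let $Q(\theta)>0$ be the determinant of this system. By Cramer's rule, $Q(\theta)x^+(\theta)$ is a polynomial vector of degree at most $4n$, and

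$$p(\theta)=\theta^4Q(\theta)^2\big(\beta^2-\|v(\theta)\|^2\big)=\sum_jp_j\theta^j\tag{3.4}$$

is a polynomial of degree at most $8n+4$. A pair in the family is acceptable exactly when $p(\theta)\ge0$.

**Algorithm 3.1** *Let $l,u$ be finite and $\beta\in(0,1/100]$.*

0. *Set $x=(l+u)/2$, $\varepsilon=\beta^{-1}(1+\|(x-l)g(x)\|)^{1/2}$ and $m=\lceil\sqrt n/\beta^2\rceil$.*

1. *For each $\tau$ among the $3n$ numbers $s_j(x)$ and $|g_i(x)|$, project $x$ onto*
$$\{y:\ s_j(y)=0\text{ if }s_j(x)\le\tau,\quad g_i(y)=0\text{ if }|g_i(x)|\le\tau\},$$
*provided that this set is nonempty. If a projection is a zero of $F$, output it and stop.*

2. *Set $y=x$. For $j=1,\dots,m$, replace $y$ by the Newton point of $(s(y),2^{-j/m}\varepsilon)$. As soon as one of these pairs is not acceptable, halve $\beta$ and restart at Step 0.*

3. *Let $\hat\sigma$ be a point of $\{0,1,2\}^{2n}$ nearest to $\log_2(s(x)/s(y))$. Form the polynomial (3.4) for the family $(\theta^{\hat\sigma}s(y),\theta\varepsilon/2)$.*

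   *3.1 If $p=0$ or its lowest nonzero coefficient is positive, output $\lim_{\theta\downarrow0}x^+(\theta)$ and stop.*

   *3.2 Otherwise, among the numbers $3|p_i/p_j|^{1/(j-i)}$ with $i<j$ and $p_ip_j\ne0$, choose the smallest $\theta<1$ with $p(\theta)\ge0$. Replace $(x,\varepsilon)$ by $(x^+(\theta),\theta\varepsilon/2)$.*

   *3.3 If there is no such number, replace $(x,\varepsilon)$ by $(y,\varepsilon/2)$.*

   *Return to Step 1.*

Each visit to Step 1 begins an *iteration*. The polynomials in Step 3 are found by interpolation from $O(n)$ linear systems. Thus Steps 1 and 3 take $O(n^4)$ operations, and each Newton step takes $O(n^3)$.

In Step 3.1, the pairs are acceptable for all small $\theta$. The rational function $x^+(\theta)$ is then bounded near zero, and its limit can be read from its coefficients. By (3.3), that limit is a solution. Hence every output of Algorithm 3.1 is a solution.

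**Algorithm 3.2** *Let $l,u$ be arbitrary and $\beta\in(0,1/100]$. Set $R=2T_0\Lambda^{2n}$.*

1. *Apply Algorithm 3.1 to VI$_R$, and let $k\ge1$ be the number of iterations used.*

2. *If the output solves VI$(l,u,M,q)$, stop. Otherwise replace $R$ by $2^kR$ and return to Step 1.*

The following lemma shows that only the relative error of $z$ matters.

**Lemma 3.1** *Suppose that $\nu\ge1$, $\|P(z,\varepsilon)\|\le\nu$ and $0<\beta\le1/(100\nu)$.*

*(i) If $\rho(z,\bar s(\varepsilon))\le\beta/2$, then $\|v\|\le\beta$.*

*(ii) If $\|v\|\le\beta$, then $\rho(z,\bar s(\varepsilon))\le3\beta$ and $\rho(s(x^+),\bar s(\varepsilon))\le\beta/8$.*

**Proof:** Let $h=\bar s(\varepsilon)/z-e$. Subtract (3.2) from (2.2) and use $(e+h)^{-1}=e-h+h^2/(e+h)$. This gives

$$h=v+P(z,\varepsilon)\frac{h^2}{e+h}.\tag{3.5}$$

Conversely, let $h>-e$ solve (3.5), and put

$$x=x^++\varepsilon(M+H)^{-1}G^T\frac{h^2}{e+h}.$$

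Then $s(x)=z(e+h)$, and $x$ satisfies (2.2). So $\bar s(\varepsilon)/z-e$ is the only solution of (3.5) with $h>-e$. For $\|h\|\le1/2$, the last term of (3.5) has norm at most $2\nu\|h\|^2$.

(i) Here $\|h\|\le0.6\beta$, so $\|v\|\le0.6\beta+0.72\nu\beta^2\le\beta$.

(ii) The right side of (3.5) maps the ball $\|h\|\le2\beta$ into itself. By Brouwer's theorem, the solution lies in this ball. Hence $\|h-v\|\le8\nu\beta^2\le0.08\beta$. Both assertions follow because $\ln(1+t)$ has derivative at most $1/0.98$ for $|t|\le2\beta$. ∎

**Lemma 3.2** *Let $\underline\varepsilon\ge0$, and let $\mathcal Z$ be a set of positive vectors containing $s((l+u)/2)$. Suppose that $\mathcal Z$ also contains $z$ and $s(x^+)$ for every acceptable pair $(z,\varepsilon)$ with $\varepsilon>\underline\varepsilon$. Suppose further that $\nu\ge1$ and $\|P(z,\varepsilon)\|\le\nu$ for all $z\in\mathcal Z$ and $\varepsilon>\underline\varepsilon$.*

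*If Step 0 is executed with $\beta\le1/(100\nu)$, then every subsequent execution of Step 2 with $\varepsilon>2\underline\varepsilon$ in that run finishes without a restart, and*

$$\rho(s(x),\bar s(\varepsilon))\le\beta/8,\qquad\rho(s(y),\bar s(\varepsilon/2))\le\beta/8.\tag{3.6}$$

**Proof:** At Step 0 we have $E^Ts(x)^{-1}=0$. The pair $(s(x),\varepsilon)$ therefore has

$$v=-\varepsilon^{-2}P(s(x),\varepsilon)\begin{pmatrix}(x-l)g(x)\\0\end{pmatrix},\qquad\|v\|\le\nu\beta^2\le\beta/100.$$

Lemma 3.1(ii), with $\beta/100$ in place of $\beta$, gives the first inequality of (3.6).

Assume that this inequality holds at the start of an iteration. The pairs $(\bar s(\varepsilon'),\varepsilon')$ are acceptable, so (2.3) gives $\|\sigma(\varepsilon')\|\le2\nu\sqrt{2n}$ for $\varepsilon'>\underline\varepsilon$. Each reduction of the parameter in Step 2 thus moves $\ln\bar s$ by at most $2\nu\sqrt{2n}\,(\ln2)/m\le\beta/50$. By Lemma 3.1(i), the next pair is acceptable. By Lemma 3.1(ii), its Newton point again has error at most $\beta/8$.

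This proves the second inequality of (3.6). The first inequality for the next iteration follows from it after Step 3.3, and from Lemma 3.1(ii) after Step 3.2. ∎

**Theorem 3.1** *Suppose that B1 holds. For any $\beta\in(0,1/100]$, Algorithm 3.2 finds an exact solution of VI$(l,u,M,q)$ in finitely many steps.*

**Proof:** By Proposition 2.3(i), it suffices to show that Algorithm 3.1 terminates when $M$ is a $P_0$ matrix and the bounds are finite.

Let $x^*$ be any solution, and consider the $3n$ affine functions $s_j,g_i$. For $x\in[l,u]$ close to $x^*$, one of the thresholds in Step 1 selects exactly the functions that vanish at $x^*$. The corresponding affine set contains $x^*$, so the projection is at least as close to $x^*$ as $x$ is. All $3n$ functions then have the same signs at the projection as at $x^*$, and the projection is a solution.

By compactness, there is $\varepsilon_*\in(0,1]$ such that Step 1 stops whenever $x\in[l,u]$ and $\|F(x)\|_\infty\le\varepsilon_*$. By (3.3), Step 2 is entered only with $\varepsilon>\varepsilon_*$. Since each completed iteration at least halves $\varepsilon$, a run without restarts is finite.

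It remains to bound the number of restarts. Put $\underline\varepsilon=\varepsilon_*/2$. For an acceptable pair with $\varepsilon>\underline\varepsilon$, write $a=x_i^+-l_i$ and $b=u_i-x_i^+$. By (3.2),

$$g_i(x^+)=\varepsilon^2\Big(\frac{1-v_i^2}a-\frac{1-v_{n+i}^2}b\Big).$$

If $a\le b/4$, this is at least $\varepsilon^2/(4a)$. Otherwise $a>(u_i-l_i)/5$. Since $g$ is bounded on $[l,u]$, the slack $a$ is bounded away from zero. By symmetry, so is $b$.

The set $\mathcal Z$ in Lemma 3.2 can therefore be chosen compact and independent of $\beta$. With $Z=\mathrm{diag}(z)$,

$$P(z,\varepsilon)=Z^{-1}E\big(\varepsilon^{-2}M+E^TZ^{-2}E\big)^{-1}E^TZ^{-1}.$$

This is a continuous function of $(z,\varepsilon^{-2})\in\mathcal Z\times[0,\underline\varepsilon^{-2}]$, so its norm is bounded by some $\nu\ge1$. By Lemma 3.2, no restart occurs once $\beta\le1/(100\nu)$. ∎

The next lemma shows that Step 3 loses at most a constant factor against the end of an acceptable interval. Its proof is the classical Newton polygon estimate for the roots of a polynomial.

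**Lemma 3.3** *Suppose that in Step 3 we have $p\ge0$ on $[\theta',1]$, where $0<\theta'\le1$. Then the algorithm stops, or the new smoothing parameter is at most $9\theta'\varepsilon/2$.*

**Proof:** If the algorithm does not stop, then $p(\theta)<0$ for small $\theta>0$. Hence $\theta_1=\sup\{\theta\in(0,\theta']:p(\theta)<0\}$ is a positive root of $p$, and $p\ge0$ on $[\theta_1,1]$.

Let $i$ maximize $|p_i|\theta_1^i$. The finite sum $\sum_{j\ne i}3^{-|j-i|}$ is less than $1$, and $p(\theta_1)=0$. So some $j\ne i$ satisfies

$$3^{-|j-i|}<\frac{|p_j|\theta_1^j}{|p_i|\theta_1^i}\le1.$$

Therefore $\theta_2=3|p_i/p_j|^{1/(j-i)}$, which is symmetric in $i$ and $j$, lies in $(\theta_1,9\theta_1)$. If $\theta_2<1$, it is eligible in Step 3.2, and the claim follows. If $\theta_2\ge1$, then $9\theta'>1$ and the claim is trivial. ∎

We come to the main result.

**Theorem 3.2** *Suppose that B2 holds, and let $\beta=1/(100(1+\sqrt\kappa))$ and $\Omega=8n(1+\kappa)\chi(A)$. Then Algorithm 3.2 finds an exact solution of VI$(l,u,M,q)$ within a total of $O(n^3\log\Omega)$ iterations of Algorithm 3.1. It uses*

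$$O\big(n^{3.5}(1+\kappa)\log\Omega\big)$$

*Newton steps and $O(n^7(1+\kappa)\log\Omega)$ operations in all. The implied constants are absolute. In particular, these bounds are independent of $q$, $l$, $u$ and $D$.*

**Proof:** Consider one call of Algorithm 3.1. By Proposition 2.1(ii), Lemma 3.2 applies with $\nu=1+\sqrt\kappa$, $\underline\varepsilon=0$, and $\mathcal Z$ the set of all positive vectors. So there are no restarts, and (3.6) always holds. Let $\varepsilon_k$ be the parameter at the start of iteration $k$. Then $\varepsilon_{k+1}\le\varepsilon_k/2$.

Suppose that iteration $k$ reaches Step 3, and that $\ln\varepsilon_k$ and $\ln(\varepsilon_k/2)$ lie in the same regular interval $\mathcal I$. Let $\hat\sigma$ be the vector of Corollary 2.1 for $\mathcal I$. By that corollary and (3.6),

$$\|\ln(s(x)/s(y))-\hat\sigma\ln2\|\le3\beta/8<(\ln2)/2.$$

Hence Step 3 selects this vector $\hat\sigma$. For every $\theta\le1$ with $\ln(\theta\varepsilon_k/2)\in\mathcal I$, the same two results give

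$$\rho\big(\theta^{\hat\sigma}s(y),\ \bar s(\theta\varepsilon_k/2)\big)\le\beta/4.$$

By Lemma 3.1(i), $p(\theta)\ge0$ for all these $\theta$.

If $\mathcal I$ is unbounded below, the algorithm stops in Step 3.1. Otherwise, by Lemma 3.3, it stops or $\ln\varepsilon_{k+1}\le\min\mathcal I+\ln9$. Four further halvings then leave $\mathcal I$. Thus each regular interval contains at most five of the numbers $\ln\varepsilon_k$.

There are at most $7n^2+1$ regular intervals. Their complement is covered by at most $7n^2$ intervals of length $2\delta_0$. The number of iterations in the call is therefore at most

$$k_*=5(7n^2+1)+7n^2\Big(\frac{2\delta_0}{\ln2}+1\Big)=O(n^3\log\Omega),$$

where we used $\ln(1/\beta)=O(\log\Omega)$. This bound does not depend on $R$.

By Proposition 2.3(ii), a call is the last one if the preceding calls have used at least $2n\log_2(4n\chi)$ iterations. Hence the total number of iterations is at most $2n\log_2(4n\chi)+2k_*$. Each iteration uses at most $m+1=O(\sqrt n(1+\kappa))$ Newton steps and $O(n^4)$ further operations. ∎

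**Remark 3.1** The algorithms do not use $\chi(A)$, and $D$ is used only to choose the first value of $R$. When the bounds are finite, Algorithm 3.1 therefore satisfies Theorem 3.2 for every splitting $M=A+D$ allowed by B2 with the given $\kappa$. In that case $\chi(A)$ may also be replaced by the infimum of $\chi(SAS)$ over positive diagonal $S$. Indeed, substituting $x=Sx'$ and multiplying $g$ by $S$ preserves both (1.1) and $\sigma(\varepsilon)$, so Theorem 2.1 can be applied to the scaled problem.

## 4 Examples

We report no computations, and the constants above have not been tuned for practical use. The examples below show what Theorem 3.2 gives. If $A$ is an integer matrix, Cramer's rule bounds $\chi(A)$ by the largest absolute value of a minor of $A$, with the empty minor counted as $1$.

**Example 4.1** *(The test problems of Chen and Ye.)* The matrices of Murty, Fathi and Ahn in [4, Examples 4.1–4.3] are monotone, with integer entries of absolute value at most $4n$. Hadamard's inequality gives $\log\Omega=O(n\log(2n))$. Chen and Ye observed that their iteration counts vary considerably with the bounds. Theorem 3.2 gives $O(n^{4.5}\log(2n))$ Newton steps for all real $q,l,u$ for which a solution exists. The same bound holds after any nonnegative diagonal matrix is added.

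**Example 4.2** *(Separable convex quadratic programs.)* Consider

$$\min\ \sum_i\big(\tfrac12d_ix_i^2+c_ix_i\big)\quad\text{subject to}\quad Bx=b,\quad l\le x\le u,$$

where $d\ge0$, $B$ is an integer matrix, and an optimal solution exists. Let $n$ be the number of variables plus the number of equations, and let $\Delta\ge1$ bound the absolute values of the minors of $B$. The optimality conditions form a linear variational inequality with free multipliers and

$$A=\begin{pmatrix}0&-B^T\\B&0\end{pmatrix},\qquad D=\mathrm{diag}(d,0).$$

Here $\kappa=0$. Each nonzero minor of $A$ is, up to sign, a product of two minors of $B$, so $\chi(A)\le\Delta^2$. An exact optimum is found in $O(n^{3.5}\log(2n\Delta))$ Newton steps, for arbitrary real $b,c,l,u$ and $d\ge0$. For totally unimodular $B$, the bound is $O(n^{3.5}\log(2n))$.

**Example 4.3** *(Multicommodity flows.)* Suppose that several commodities share a capacitated network, and that the cost of each arc is a convex quadratic function of its total flow. Take the commodity flows and the total flows as variables. This is Example 4.2 with a $0,\pm1$ matrix $B$, so $\log\Delta=O(n\log n)$. If an optimum exists, it is found in a number of operations polynomial in the numbers of nodes, arcs and commodities, whatever the demands, capacities and cost coefficients.
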